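\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{changepage}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\LARGE Nonsmooth robust principal component analysis landscape at linear rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace*{-15mm}
\begin{center}
\textbf{Abstract}
\end{center}
\vspace*{-4mm}
\begin{adjustwidth}{0.2in}{0.2in}
~~~~ With a fixed nonconvex penalty in place of the rank constraint, $\ell_1$ recovery of a matrix with random range has no spurious stationary points, even when the rank and the number of adversarial outliers per row are both proportional to the dimension.
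\end{adjustwidth}

\section{Introduction}

This paper is devoted to the theorem below. We write $\Sn$ for the space of real symmetric matrices of order $n$, and stationarity is understood in the sense of Clarke.

\begin{theorem}
\label{thm:main}
There exist absolute constants $c,C>0$ and, for each $n$, a Lipschitz semi-algebraic function $g:\Sn\to[0,\infty)$ with the following property. Let $\cU\subset\R^n$ be a uniformly random subspace of dimension $r\le cn$. With probability at least $1-Ce^{-cn}$, for all $L^\star\in\Sn$ with range in $\cU$ and all $S\in\Sn$ with at most $cn$ nonzero entries per row, the only stationary point of
\begin{equation*}
\begin{array}{rccc}
f: & \Sn & \longrightarrow & \R\\
 & L & \longmapsto & \sum\limits_{i,j=1}^n |L_{ij}-M_{ij}|+g(L),
\end{array}
\qquad\text{where}~~M:=L^\star+S,
\end{equation*}
is $L^\star$. If also $r\le\sqrt n$, then the same holds with probability at least $1-Ce^{-c\sqrt n}$ for a second such penalty $g$, which can be evaluated by semidefinite programming.
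\end{theorem}

Both penalties are explicit and depend only on $n$. The spectrum of $L^\star$ is arbitrary. The outliers can have any magnitude and can be chosen after seeing $L^\star$. Randomness only serves to keep the vectors of $\cU$ from concentrating on few coordinates: Theorem \ref{thm:det} is a deterministic version, which also allows dense noise. It implies that $f$ is globally sharp and that the subgradient method converges to $L^\star$ from every initial point (Corollary \ref{cor}). The penalty has to be nonconvex. Over the same deterministic class of matrices, no convex penalty tolerates more than a fraction $O(1/\sqrt r)$ of outliers (Theorem \ref{thm:convex}).

Our starting point is the theorem of Josz and Lai \cite{jl24} that $x\mapsto\sum_{i,j}|x_ix_j-u_iu_j|$ has no spurious second-order stationary points; see also \cite{josz18,jl22,gs24}. This is the case of rank one without outliers. There, if $u$ has no zero entries, the subgradient method with suitable step sizes reaches a global minimum from almost every initial point \cite{cll26}. Outliers, which are the reason for using the $\ell_1$-norm, were handled in rank one under nonnegativity constraints \cite{fs20}. In higher rank, the available results for this loss are local \cite{char21,glm26}. Gong, Lai and Ma \cite{glm26} show that the true factors of a $\mu$-incoherent matrix are sharp local minima if the outliers are located at random with density $O(1/\log n)$ and $r=O(\sqrt{n/\mu}/\log n)$. They ask whether the rank can be nearly linear. They also observe that the true factors need not be global minima \cite[Remark 1]{glm26}, so a global result requires some change to the objective.

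Convex relaxation corrects a constant fraction of outliers if their locations are random \cite{clmw11}. For adversarial locations, the guarantees for convex relaxation \cite{cspw11,hkz11}, for alternating projections \cite{net14}, and for the landscape of a trimmed least-squares objective \cite{gjz17} all require a fraction $O(1/(\mu r))$ per row. When $r$ is proportional to $n$, this is a bounded number of outliers per row, against $cn$ in Theorem \ref{thm:main}.

In the proof of \cite[Lemma 1]{jl24}, a subgradient is tested against a direction of the form $TL+LT^T$, where $L=xx^T$ and the diagonal matrix $T$ treats two classes of indices differently. We keep this device, with a matrix $T$ that corrects the rows of one class using those of the other. Several other ingredients are borrowed. Our hypothesis on $\cU$ is a restricted isometry property \cite{ct05} of the projector onto $\cU^\perp$. Leaving a residual norm unsquared to obtain a scale-free weight is the idea of the square-root lasso \cite{bcw11}. The fourth-moment certificate in Lemma \ref{lemma:random} is that of \cite{bbh12}.

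The constant $c$ given by the proof is very small, and we do not know how to evaluate the first penalty efficiently. We do not expect efficient recovery for $r$ much larger than $\sqrt n$. Indeed, taking $S=vv^T$, it would find a sparse vector $v$ planted in a random subspace, in a regime that is conjectured to be hard \cite{mw21}.

\section{Proof of Theorem \ref{thm:main}}

For vectors and matrices, $\langle\cdot,\cdot\rangle$ is the entrywise dot product and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ are the entrywise $\ell_2$, $\ell_1$, $\ell_\infty$-norms. The spectral norm is $\|\cdot\|$ and $A_j$ is column $j$ of $A$. For $J\subset\{1,\dots,n\}$, let $E_J$ be the diagonal matrix with ones on $J$ and zeros elsewhere. A vector is $k$-sparse if it has at most $k$ nonzero entries. The Clarke subdifferential $\partial$ is the convex hull of the limits of nearby gradients \cite[Theorem 2.5.1]{clarke}. The letter $C$ denotes absolute constants that may change from line to line.

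Let $k\in(0,n]$. A \emph{test set of order $k$} is a compact convex set $\cZ\subset\Sn$ such that
\begin{itemize}
\item every $Z\in\cZ$ satisfies $Z\succeq0$, $\tr Z\le1$, and $E_JZE_J\in\cZ$ for all $J$;
\item $zz^T\in\cZ$ whenever $z$ is $k$-sparse and $|z|\le1$.
\end{itemize}
Let $\nu(P):=\max_{Z\in\cZ}\langle P,Z\rangle$. For $P\succeq0$ we have $\nu(P)\ge\max_{\#J\le k}\|E_JPE_J\|$. Equality holds for the smallest test set $\cZ_1$, which is the convex hull of the matrices $zz^T$ above. Given $\theta>0$, define
\begin{subequations}
\label{eq:penalty}
\begin{align}
d_t(L)&:=\min\left\{|(I-P)^{1/2}L|~:~0\preceq P\preceq I,~\nu(P)\le t\right\},\label{eq:dt}\\
\rho(L)&:=\max_{0\le w\le1}~w\,d_{(1+w)\theta}(L),\label{eq:rho}\\
g(L)&:=\lambda\rho(L)\qquad\text{with}\qquad\lambda:=k/5.
\end{align}
\end{subequations}
If $P$ were required to be a projector, $d_t(L)$ would be the distance from the columns of $L$ to the best subspace that is almost orthogonal to all $k$-sparse vectors. The maximum over $w$ will serve to bound a Lagrange multiplier. It is attained because $t\mapsto d_t(L)^2=\min\langle I-P,L^2\rangle$ is convex, hence continuous on $(0,\infty)$. The functions $d_t$ and $\rho$ are positively homogeneous and $1$-Lipschitz, and they are semi-algebraic if $\cZ$ is. Note that $d_{2\theta}\le\rho\le d_\theta$.

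\begin{theorem}
\label{thm:det}
There exists an absolute constant $\epsilon>0$ such that the following holds. Let $0<\theta\le\epsilon^2$ and let $\cZ$ be a test set of order $k$. Let $\cU\subset\R^n$ be a subspace whose orthogonal projector $\Pi$ satisfies
\begin{equation}
\label{eq:spread}
\max_{\#J\le\theta n}\|E_J\Pi\|\le\epsilon\qquad\text{and}\qquad\nu(\Pi)\le\theta^4.
\end{equation}
Let $M=L^\star+S+N$ with $L^\star,S,N\in\Sn$, where $L^\star$ has range in $\cU$ and $S$ has at most $s\le\theta^2k^2/n$ nonzero entries per row. Then $f(L):=|L-M|_1+\lambda\rho(L)$ satisfies
\begin{equation*}
V\in\partial f(L)~~\text{and}~~|V|_\infty\le1/2\quad\Longrightarrow\quad|L-L^\star|_1\le Cn|N|/\sqrt\theta.
\end{equation*}
\end{theorem}

We use three lemmas. The first concerns the penalty and the second the loss; together they give Theorem \ref{thm:det}. The third verifies \eqref{eq:spread} for random subspaces. The constants $C$ never depend on $\epsilon$ or $\theta$, and $\epsilon$ is taken small enough to absorb finitely many of them. Set $\eta:=\sqrt\theta/48$, so that
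\begin{equation}
\label{eq:small}
\theta\le48\epsilon\eta,\qquad\sqrt{sn}\le5\theta\lambda,\qquad\sqrt{s/(\theta n)}\le\epsilon.
\end{equation}

Fix a set $B$ of at most $k/2$ indices and let $G$ be its complement. Let the columns of $U$ be an orthonormal basis of $\cU$. By \eqref{eq:spread}, $\|E_J\Pi\|\le\theta^2$ whenever $\#J\le k$. Hence $U^TE_GU\succeq(1-\theta^4)I$ and we may define
\begin{equation*}
F:=U(U^TE_GU)^{-1}U^TE_G,\qquad K:=E_G-E_GF,\qquad T:=(\eta I+E_B)(I-F).
\end{equation*}
The vector $Fx$ is the element of $\cU$ that best fits $x$ on $G$. We have $F=\Pi F=FE_G$ and $F\Pi=\Pi$, so $KL^\star=TL^\star=0$. Both $E_GF$ and $K$ are orthogonal projectors. Since $F-\Pi=-U(U^TE_GU)^{-1}U^TE_B(I-\Pi)$, we also have
\begin{equation}
\label{eq:F}
|Fx|\le2|\Pi E_Gx|,\qquad\|F-\Pi\|\le2\theta^2,\qquad\|E_BF\|\le2\theta^2.
\end{equation}

\begin{lemma}
\label{lemma:penalty}
For all $L\in\Sn$ and $R\in\partial\rho(L)$, we have $\langle R,TL\rangle\ge\frac\eta8\rho(L)-11\theta|KL|$.
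\end{lemma}

\begin{proof}
The inequality is preserved by limits in $(L,R)$ and by convex combinations in $R$. We may thus assume that $\rho$ is differentiable at $L$ and that $R=\nabla\rho(L)$. If $\rho(L)=0$, then $R=0$ and there is nothing to prove. Otherwise, let $w>0$ attain the maximum in \eqref{eq:rho} and set
\begin{equation*}
t:=(1+w)\theta,\qquad d:=d_t(L)>0,\qquad\Delta:=TL+LT^T.
\end{equation*}
We have $\rho\ge wd_t$ with equality at $L$. By Danskin's theorem, the directional derivative of $d_t$ at $L$ along $\Delta$ is $\langle HL,\Delta\rangle/d$, where $H:=I-P$ for some minimizer $P$ in \eqref{eq:dt}. Therefore
\begin{equation}
\label{eq:danskin}
2\langle R,TL\rangle=\langle R,\Delta\rangle\ge\frac wd\langle HL,\Delta\rangle.
\end{equation}
Note that $|HL|^2\le\langle HL,L\rangle=d^2$.

We first write the optimality conditions for $P$. As $\nu(0)<t$, there is a multiplier $\mu\ge0$ such that $\mu\nu(P)=\mu t$ and $P$ minimizes $\langle I-P',L^2\rangle+\mu\nu(P')$ over $0\preceq P'\preceq I$. In particular, $d_{t'}(L)^2\ge d^2+\mu(t-t')$ for all $t'>0$. For $0<w'<w$, the maximality of $w$ then gives $w^2d^2\ge w'^2(d^2+\mu\theta(w-w'))$. Rearranging, dividing by $w-w'$, and letting $w'\nearrow w$, we obtain
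\begin{equation}
\label{eq:mu1}
w\theta\mu\le2d^2.
\end{equation}
Since $\nu$ is the support function of $\cZ$, there is $Z\in\cZ$ with $\langle P,Z\rangle=\nu(P)$ such that $P$ maximizes $\langle P',L^2-W^2\rangle$ over $0\preceq P'\preceq I$, where $W:=(\mu Z)^{1/2}$. So $P$ is the identity on the positive eigenspaces of $L^2-W^2$ and vanishes on the negative ones. It follows that $PL^2H=PW^2H$, $PW^2P\preceq PL^2P$ and $HL^2H\preceq HW^2H$. For every $A\in\R^{n\times n}$, this yields
\begin{equation}
\label{eq:kkt}
\langle HL,AL\rangle=\langle HL,AHL\rangle+\langle HW,APW\rangle
\end{equation}
and
\begin{equation}
\label{eq:kkt2}
|APW|\le|APL|,\qquad|AHL|\le|AHW|.
\end{equation}
Moreover, using $\|E_BP^{1/2}\|^2\le t\le2\theta$ for the last bound,
\begin{equation}
\label{eq:W}
|W|^2\le\mu,\qquad|\Pi W|^2\le\theta^4\mu,\qquad|P^{1/2}W|^2=t\mu,\qquad|E_BPW|^2\le4\theta^2\mu.
\end{equation}

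Take $A=E_B$ in \eqref{eq:kkt}. As $E_GZE_G\in\cZ$, we have $\langle E_GW,PW\rangle\le|P^{1/2}E_GW|\,|P^{1/2}W|\le t\mu=\langle W,PW\rangle$. Thus $\langle E_BW,PW\rangle\ge0$ and
\begin{equation}
\label{eq:EB}
\langle HL,E_BL\rangle=|E_BHL|^2+\langle E_BW,PW\rangle-|E_BPW|^2\ge-4\theta^2\mu.
\end{equation}
Next take $A=\Pi$ and let $a:=|\Pi PW|\le\sqrt\mu$. We get
\begin{subequations}
\label{eq:Pi}
\begin{align}
\langle HL,(I-\Pi)L\rangle&=d^2-|\Pi HL|^2-\langle\Pi W,\Pi PW\rangle+a^2\label{eq:Pia}\\
&\ge d^2-\tfrac12\left(d^2+(a+\theta^2\sqrt\mu)^2\right)-\theta^2\mu+a^2\label{eq:Pib}\\
&\ge\tfrac12(d^2+a^2)-3\theta^2\mu.
\end{align}
\end{subequations}
Here \eqref{eq:Pia} uses $HW=W-PW$. In \eqref{eq:Pib} we average the squares of two upper bounds on $|\Pi HL|$. One is $d$. The other is $|\Pi HW|\le a+\theta^2\sqrt\mu$, by \eqref{eq:kkt2} and \eqref{eq:W}.

The matrix $T_0:=\eta(I-\Pi)+E_B$ is positive semidefinite and $\|T-T_0\|\le4\theta^2$ by \eqref{eq:F}. Hence $\langle HL,(T-T_0)L\rangle\ge-4\theta^2(d^2+\mu)$ by \eqref{eq:kkt}. Also, $\langle HL,LT^T\rangle=\langle LHL,T\rangle\ge-4\theta^2d^2$ because $LHL\succeq0$ has trace $d^2$. Together with \eqref{eq:EB} and \eqref{eq:Pi}, these bounds give
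\begin{equation}
\label{eq:delta}
\langle HL,\Delta\rangle\ge\frac\eta2(d^2+a^2)-8\theta^2d^2-11\theta^2\mu\ge\frac\eta3(d^2+a^2)-11\theta^2\mu.
\end{equation}

Suppose that $d\le|KL|$. By \eqref{eq:danskin}, \eqref{eq:mu1} and \eqref{eq:delta}, we have $2\langle R,TL\rangle\ge\frac\eta3\rho(L)-22\theta d$, which implies the claim.

Suppose instead that $|KL|<d$. Write $I=\Pi+K+E_B+(E_GF-\Pi)$, where $\|E_GF-\Pi\|\le4\theta^2$ by \eqref{eq:F}. By \eqref{eq:kkt2}, $|KPW|\le|KPL|\le|KL|+|HL|\le2d$. With \eqref{eq:W}, we obtain $|PW|\le a+2d+6\theta\sqrt\mu$. Taking $A=I$ in \eqref{eq:kkt} shows that $\langle HW,PW\rangle\le d^2$. Hence
\begin{equation*}
\theta\mu\le\langle W,PW\rangle=\langle HW,PW\rangle+|PW|^2\le C(d^2+a^2+\theta^2\mu).
\end{equation*}
As $\theta$ is small, $\theta\mu\le C(d^2+a^2)$. By \eqref{eq:small} and \eqref{eq:delta}, $\langle HL,\Delta\rangle\ge\eta d^2/4$. The claim now follows from \eqref{eq:danskin}.
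\end{proof}

We turn to the loss. In the application, $B$ will index the rows in which $L$ differs from $L^\star$ in many places.

\begin{lemma}
\label{lemma:loss}
Let $L\in\Sn$ be such that the columns of $D:=L-L^\star$ indexed by $G$ are $k/2$-sparse. Let $\Gamma\in\Sn$ satisfy $|\Gamma|\le\lambda$, $|\Gamma|_\infty\le3/2$, and $\Gamma_{ij}D_{ij}\ge|D_{ij}|/2$ whenever $S_{ij}=0$. Then
\begin{equation*}
|KD|\le2\rho(L)\qquad\text{and}\qquad\langle\Gamma,TD\rangle\ge\frac\eta2|D|_1-C\epsilon\eta\lambda\rho(L).
\end{equation*}
\end{lemma}

\begin{proof}
Abbreviate $\rho(L)$ to $\rho$. Let $P$ attain $d_{2\theta}(L)$ and let $H:=I-P$. Then $|H^{1/2}L|\le\rho$ and
\begin{equation}
\label{eq:rip}
|H^{1/2}z|\ge\sqrt{1-2\theta}\,|z|\qquad\text{for all $k$-sparse $z$}.
\end{equation}
The columns of $\bar D:=E_GDE_G$ are $k/2$-sparse, so $|F\bar D|\le2\theta^2|\bar D|$ by \eqref{eq:F}. Let $X:=E_BDK+\bar D$. Its columns are $k$-sparse and $|\bar D|\le|X|$. Moreover, $LK=DK=X-\bar DE_GF$, and $|\bar DE_GF|\le|F\bar D|$ because $E_GF$ is symmetric. Therefore
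\begin{equation*}
\sqrt{1-2\theta}\,|X|\le|H^{1/2}X|\le|H^{1/2}LK|+|F\bar D|\le\rho+2\theta^2|X|.
\end{equation*}
This gives $|X|\le3\rho/2$, and in turn
\begin{equation}
\label{eq:trans}
|F\bar D|\le3\theta^2\rho,\qquad|KD|=|DK|\le2\rho.
\end{equation}

We next bound the vectors $p_j:=FD_j\in\cU$. If $j\in G$, then $p_j=F\bar D_j$. If $j\in B$, let $x:=E_GD_j$ and $J:=\{i:|x_i|>|x|_1/(\theta n)\}$. Then $\#J\le\theta n$ and $|x-E_Jx|\le|x|_1/\sqrt{\theta n}$. By \eqref{eq:spread} and \eqref{eq:F},
\begin{equation*}
|p_j|\le2|\Pi x|\le2\epsilon|x|+2|D_j|_1/\sqrt{\theta n}.
\end{equation*}
Since $x=E_Gp_j+KD_j$, we deduce that $|p_j|\le4\epsilon|KD_j|+4|D_j|_1/\sqrt{\theta n}$. In view of \eqref{eq:trans}, there is a nonnegative vector $e$ with $|e|\le C\epsilon\rho$ such that
\begin{equation}
\label{eq:p}
|p_j|\le\left\{
\begin{array}{ll}
e_j&\text{if}~j\in G,\\[1mm]
e_j+4|D_j|_1/\sqrt{\theta n}&\text{if}~j\in B.
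\end{array}\right.
\end{equation}
Let $b:=\sum_{j\in B}|D_j|_1$, which equals $|E_BD|_1$ by symmetry.

We now bound $D$ on the support of $S$. Write $D=Y+(FD)^T$, where $Y:=D(I-F)^T=L(I-F)^T$. We have
\begin{equation*}
|H^{1/2}Y|\le2\rho\qquad\text{and}\qquad E_GY=E_GFD+KD-(F\bar D)^T.
\end{equation*}
Applying \eqref{eq:rip} to $E_By$ shows that $|y|\le2|H^{1/2}y|+3|E_Gy|$ for every $y\in\R^n$. Summing this over the columns of $Y$ and using \eqref{eq:trans} gives $\sum_j|Y_j|\le C\sqrt n\rho+3\sum_j|p_j|$. Each row and column of $S$ is $s$-sparse, so by \eqref{eq:p} and \eqref{eq:small},
\begin{equation}
\label{eq:omega}
\sum_{S_{ij}\ne0}|D_{ij}|\le\sqrt s\sum_{j=1}^n(|Y_j|+|p_j|)\le C\sqrt{sn}\,\rho+Cb\sqrt{\frac s{\theta n}}\le C\epsilon(\eta\lambda\rho+b).
\end{equation}

Putting these estimates together,
\begin{subequations}
\begin{align}
\langle\Gamma,TD\rangle&=\langle\Gamma,(\eta I+E_B)D\rangle-\sum_{j=1}^n\langle\Gamma_j,(\eta I+E_B)p_j\rangle\\
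&\ge\frac\eta2|D|_1+\frac b2-4\sum_{S_{ij}\ne0}|D_{ij}|-2\eta\sum_{j=1}^n|\Gamma_j||p_j|\label{eq:lossb}\\
&\ge\frac\eta2|D|_1+\frac b2-C\epsilon(\eta\lambda\rho+b)-2\eta\left(\lambda|e|+\frac{6b}{\sqrt\theta}\right)\label{eq:lossc}\\
&\ge\frac\eta2|D|_1-C\epsilon\eta\lambda\rho.\label{eq:lossd}
\end{align}
\end{subequations}
In \eqref{eq:lossb} we use that $\Gamma_{ij}D_{ij}$ is at least $|D_{ij}|/2$ off the support of $S$ and at least $|D_{ij}|/2-2|D_{ij}|$ on it. We also use $|E_Bp_j|\le\theta^2|p_j|\le\eta|p_j|$. Inequality \eqref{eq:lossc} follows from \eqref{eq:p}, \eqref{eq:omega}, $|\Gamma|\le\lambda$ and $|\Gamma_j|\le3\sqrt n/2$. Finally, \eqref{eq:lossd} holds because $12\eta/\sqrt\theta=1/4$ and $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
By the sum rule \cite[Proposition 2.3.3]{clarke}, $V=\Lambda+\lambda R$, where $R\in\partial\rho(L)$ and $\Lambda\in\Sn$ satisfies $|\Lambda|_\infty\le1$ and $\Lambda_{ij}(L-M)_{ij}=|(L-M)_{ij}|$. Let $\Gamma:=\Lambda-V=-\lambda R$. As $\rho$ is $1$-Lipschitz and $|V|_\infty\le1/2$,
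\begin{equation*}
|\Gamma|\le\lambda,\qquad|\Gamma|_\infty\le3/2,\qquad\Gamma_{ij}(L-M)_{ij}\ge|(L-M)_{ij}|/2.
\end{equation*}
In particular, $|\Gamma_{ij}|\ge1/2$ wherever $L_{ij}\ne M_{ij}$, so $L-M$ has at most $4\lambda^2$ nonzero entries. Hence
\begin{equation*}
D:=L-N-L^\star=L-M+S
\end{equation*}
has at most $4\lambda^2+sn\le k^2/4$ nonzero entries. Let $B$ index the columns of $D$ that are not $k/2$-sparse, so that $\#B\le k/2$. Apply Lemma \ref{lemma:penalty} to $L$ and Lemma \ref{lemma:loss} to $L-N$. We have $\rho(L-N)\le\rho(L)+|N|$, $TL=TD+TN$, $\|T\|\le4$, and $|KL|\le|KD|+|N|$. With \eqref{eq:small}, this gives
\begin{equation*}
0=\langle\Gamma,TL\rangle+\lambda\langle R,TL\rangle\ge\frac\eta2|D|_1+\left(\frac18-C\epsilon\right)\eta\lambda\rho(L)-C\lambda|N|.
\end{equation*}
For small $\epsilon$, we get $|D|_1\le C\lambda|N|/\eta\le Cn|N|/\sqrt\theta$. We conclude using $|L-L^\star|_1\le|D|_1+n|N|$.
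\end{proof}

The second penalty in Theorem \ref{thm:main} comes from a larger test set. Consider the linear forms $\ell$ on polynomials of degree at most four in $(z,\chi)\in\R^n\times\R^n$ that are nonnegative on squares and satisfy
\begin{equation}
\label{eq:moment}
\ell(1)=1,\qquad\ell(|z|^4)\le1,\qquad\ell\Big(\sum_{i=1}^n\chi_i^4\Big)\le k,\qquad\ell\big((\chi_i-1)z_iz_j\big)=0~~\text{for all}~i,j.
\end{equation}
Let $\cZ_2$ be the set of the matrices $(\ell(z_iz_j))_{i,j}$. These are positive semidefinite. By the Cauchy--Schwarz inequality for $(p,q)\mapsto\ell(pq)$, their trace is at most one and the values of $\ell$ on monomials are bounded. So $\cZ_2$ is compact and convex. Substituting $E_Jz$ for $z$ preserves \eqref{eq:moment} because $|z|^4-|E_Jz|^4$ is a sum of squares. Evaluation at a $k$-sparse $z$ with $|z|\le1$, with $\chi$ the indicator of its support, satisfies \eqref{eq:moment}. Hence $\cZ_2$ is a test set of order $k$. Like $\cZ_1$, it is semi-algebraic.

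The optimality conditions in the proof of Lemma \ref{lemma:penalty} and weak duality give
\begin{equation*}
d_t(L)^2=\max\left\{|L|^2-\tr Y-t\mu~:~\mu\ge0,~Z\in\mu\cZ,~Y\succeq0,~Y\succeq L^2-Z\right\}.
\end{equation*}
For $\cZ=\cZ_2$ this is a semidefinite program of size polynomial in $n$: one expresses $Z\in\mu\cZ_2$ by multiplying the right-hand sides in \eqref{eq:moment} by $\mu$. Since $d_t$ is nonincreasing in $t$, restricting $w$ in \eqref{eq:rho} to the multiples of $h>0$ changes $\rho(L)$ by at most $h|L|$.

\begin{lemma}
\label{lemma:random}
Let $0<\beta\le1/16$ and let $\cU$ be a uniformly random subspace of dimension $r\le\beta n$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-n/32}-e^{-\beta n}$, we have $\|E_J\Pi\|\le8\sqrt{\beta\log(e/\beta)}$ whenever $\#J\le\beta n$.
\item[(ii)] If $r\le\sqrt n$ and $\cZ=\cZ_2$ has order $k=\beta n$, then $\nu(\Pi)\le C\beta^{1/4}$ with probability at least $1-Ce^{-\sqrt n/C}$.
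\end{enumerate}
\end{lemma}

\begin{proof}
Realize $\cU$ as the range of a standard Gaussian matrix $\Phi\in\R^{n\times r}$ with rows $\phi_i^T$. By \cite[Theorem II.13]{ds01}, each of the bounds
\begin{equation*}
\sigma_{\min}(\Phi)\ge\sqrt n-\sqrt r-\tau,\qquad\|E_J\Phi\|\le\sqrt{\#J}+\sqrt r+\tau
\end{equation*}
fails with probability at most $e^{-\tau^2/2}$. The first, with $\tau=\sqrt n/4$, gives $\sigma_{\min}(\Phi)\ge\sqrt n/2$. In the second, take $\tau=2\sqrt{\beta n\log(e/\beta)}$ and a union bound over at most $(e/\beta)^{\beta n}$ sets. Then (i) follows from $\|E_J\Pi\|\le\|E_J\Phi\|/\sigma_{\min}(\Phi)$.

For (ii) we use the following consequence of \cite[Theorem 1]{alpt11}. Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\R^m$ with $m\le n$, and let $\kappa\ge1$. Assume that $\langle\xi_i,x\rangle$ has subexponential norm at most $\kappa$ for all unit $x$, and that $\max_i|\xi_i|\le\kappa\sqrt m$ with probability at least $1-e^{-\sqrt m}$. Then with probability at least $1-2e^{-\sqrt m/C}$, we have $\sum_i\langle\xi_i,x\rangle^2\le C\kappa^2n|x|^2$ for all $x$.

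When $r=\lfloor\sqrt n\rfloor$, the vectors $\xi_i:=\phi_i\phi_i^T-I$ satisfy these assumptions with $m=r^2\ge n/4$ and an absolute constant $\kappa$, by the usual tail bounds for Gaussian quadratic forms. Thus, with the required probability,
\begin{equation}
\label{eq:four}
\sum_{i=1}^n(\phi_i^TA\phi_i)^2\le Cn\left(|A|^2+(\tr A)^2\right)\qquad\text{for all}~A\in\R^{r\times r}.
\end{equation}
For smaller $r$, the same bound follows by appending columns to $\Phi$.

Let $v:=(\Phi^T\Phi)^{-1}\Phi^Tz$ and $y:=\Phi v=\Pi z$. The difference between the two sides of \eqref{eq:four} is a nonnegative quadratic form in $A$, so it becomes a sum of squares in $z$ when $A=vv^T$. If $\sigma_{\min}(\Phi)\ge\sqrt n/2$, then $16|z|^4/n^2-|v|^4$ is a product of two nonnegative quadratic forms, hence also a sum of squares. Therefore $\ell(\sum_iy_i^4)\le Cn\,\ell(|v|^4)\le C/n$. By \eqref{eq:moment} and two applications of the Cauchy--Schwarz inequality,
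\begin{equation*}
\ell(z^T\Pi z)=\ell\Big(\sum_iz_i\chi_iy_i\Big)\le\ell(|z|^2)^{1/2}\,\ell\Big(\sum_i\chi_i^4\Big)^{1/4}\ell\Big(\sum_iy_i^4\Big)^{1/4}\le C\beta^{1/4}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\epsilon$ from Theorem \ref{thm:det}. Choose $\theta\le\min\{\epsilon^2,1/16\}$ such that $8\sqrt{\theta\log(e/\theta)}\le\epsilon/4$. Then choose $\beta\le\theta$ such that both $64\beta\log(e/\beta)$ and the bound $C\beta^{1/4}$ of Lemma \ref{lemma:random} are at most $\theta^4/16$. Let $k:=\beta n$, let $c\le\theta^2\beta^2$ be small enough, and define $g$ by \eqref{eq:penalty} with $\cZ_1$ or $\cZ_2$. Lemma \ref{lemma:random}, applied with $\theta$ and with $\beta$, shows that
\begin{equation}
\label{eq:slack}
\max_{\#J\le\theta n}\|E_J\Pi\|\le\epsilon/4\qquad\text{and}\qquad\nu(\Pi)\le\theta^4/16
\end{equation}
with the stated probabilities. By Theorem \ref{thm:det} with $N=V=0$, no point other than $L^\star$ is stationary. As $f$ is continuous and coercive, it has a minimizer. That minimizer is stationary, so it is $L^\star$.
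\end{proof}

\section{Sharpness, convergence and convex penalties}

\begin{corollary}
\label{cor}
Consider the setting of Theorem \ref{thm:det} with $N=0$.
\begin{enumerate}
\item[(i)] For all $L\in\Sn$, we have $f(L)\ge f(L^\star)+\frac12|L-L^\star|_1$.
\item[(ii)] If $L^\star=X^\star X^{\star T}$ where $X^\star$ has full column rank, then for all $X$ near $X^\star$,
\begin{equation*}
|XX^T-M|_1\ge|X^\star X^{\star T}-M|_1+\tfrac12|XX^T-X^\star X^{\star T}|_1.
\end{equation*}
\item[(iii)] Let $\cZ$ be semi-algebraic and let $\alpha_m>0$ satisfy $\sum_m\alpha_m=\infty$ and $\sum_m\alpha_m^2<\infty$. Then every sequence such that $L^{(m+1)}\in L^{(m)}-\alpha_m\partial f(L^{(m)})$ converges to $L^\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $V\in\Sn$ with $|V|_\infty\le1/2$. The function $f-\langle V,\cdot\rangle$ is coercive and $V$ belongs to $\partial f$ at its minimizers. By Theorem \ref{thm:det}, it is minimized at $L^\star$. Thus $f(L)-f(L^\star)\ge\langle V,L-L^\star\rangle$, and we maximize over $V$.

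(ii) The orthogonal projector $P$ onto the range of $X$ is continuous at $X^\star$, where $\nu(P)\le\theta^4<\theta$. Hence $\rho(XX^T)=0$ for $X$ near $X^\star$, and (i) applies.

(iii) By homogeneity, $\langle R,L\rangle=\rho(L)\ge0$ for all $R\in\partial\rho(L)$. So every $V\in\partial f(L)$ satisfies $\langle V,L\rangle\ge|L|-2|M|_1$ and $|V|\le n+\lambda$. It follows that
\begin{equation*}
|L^{(m+1)}|^2\le|L^{(m)}|^2-2\alpha_m\left(|L^{(m)}|-2|M|_1\right)+\alpha_m^2(n+\lambda)^2.
\end{equation*}
The steps are bounded and the norm decreases outside a fixed ball, so the sequence is bounded. For a locally Lipschitz semi-algebraic function and these step sizes, all limit points of a bounded subgradient sequence are stationary \cite[Corollary 5.9]{ddkl20}. They are therefore equal to $L^\star$.
\end{proof}

A rectangular matrix $M$ is covered by passing to $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. The subspace $\cU$ is then the product of the column space and the row space of the ground truth. With $\cZ_1$, condition \eqref{eq:spread} can be checked on each of the two spaces separately. The proof of (ii) then shows that the true factors are sharp local minima of $|XY^T-M|_1$ in the same sense. For square matrices with uniformly random singular subspaces, this reaches the linear rank asked for in \cite{glm26}, with adversarial outliers. It does not cover all incoherent subspaces.

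Our last result shows that no convex penalty, however it is chosen, can play the role of $g$ in Theorem \ref{thm:det}. Recall that with the constants of Theorem \ref{thm:main}, a random subspace satisfies \eqref{eq:slack} with high probability.

\begin{theorem}
\label{thm:convex}
Let $\epsilon,\theta,\cZ$ be as in Theorem \ref{thm:det}, let $2\le2r\le s\le n$, and assume that some subspace of dimension $r$ satisfies \eqref{eq:slack}. Let $\psi:\Sn\to\R$ be convex. Assume that $L^\star$ minimizes $L\mapsto|L-L^\star-S|_1+\psi(L)$ whenever $S\in\Sn$ has at most $s$ nonzero entries per row and the range of $L^\star\in\Sn$ lies in an $r$-dimensional subspace satisfying \eqref{eq:spread}. Then
\begin{equation*}
\frac sn\le\frac{256}{\theta^4\sqrt r}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $u_1,\dots,u_r$ be an orthonormal basis of a subspace satisfying \eqref{eq:slack}. A Hadamard matrix whose order is a power of two in $(s/2,s]$ provides orthonormal $s$-sparse vectors $x_1,\dots,x_r$ with $|x_j|_1^2\ge s/2$. Let $\tau:=\theta^2/4$. For $\sigma\in\{-1,0,1\}^r$, let $U_\sigma$ have columns $y_j:=u_j+\tau\sigma_jx_j$. Its singular values lie in $[1/2,2]$, so the orthogonal projector $\Pi_\sigma$ onto its range satisfies $\Pi_\sigma\preceq4U_\sigma U_\sigma^T$. For $\#J\le\theta n$ and $Z\in\cZ$, we thus have
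\begin{equation*}
\|E_J\Pi_\sigma\|\le2(\epsilon/4+\tau)\le\epsilon,\qquad\langle\Pi_\sigma,Z\rangle^{1/2}\le2|U_\sigma^TZ^{1/2}|\le2(\theta^2/4+\tau)=\theta^2.
\end{equation*}
Hence the range of $U_\sigma$ satisfies \eqref{eq:spread} for every $\sigma$.

Now draw the $\sigma_j$ independently, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Define $L^{(0)}:=0$ and $L^{(j)}:=L^{(j-1)}+(2\sigma_j^2-1)y_jy_j^T$. The increment has mean $S^{(j)}:=\tau^2x_jx_j^T/2$, which has at most $s$ nonzero entries per row and satisfies $|S^{(j)}|_1\ge\tau^2s/4$. By the assumption on $\psi$ for the pair $(L^{(j-1)},S^{(j)})$ and Jensen's inequality,
\begin{equation*}
\psi(L^{(j-1)})+|S^{(j)}|_1\le\psi(L^{(j-1)}+S^{(j)})\le\mathbb{E}\left[\psi(L^{(j)})\,\middle|\,\sigma_1,\dots,\sigma_{j-1}\right].
\end{equation*}
Taking expectations and summing gives $\mathbb{E}\,\psi(L^{(r)})\ge\psi(0)+r\tau^2s/4$. The assumption for the pair $(L^{(r)},0)$ gives $\psi(L^{(r)})\le\psi(0)+|L^{(r)}|_1$. As $L^{(r)}$ has rank $r$ and spectral norm at most $4$, we have $|L^{(r)}|_1\le4n\sqrt r$. Therefore $r\tau^2s/4\le4n\sqrt r$, which is the desired bound.
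\end{proof}

\begin{thebibliography}{99}

\bibitem{alpt11}
R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann.
\newblock Sharp bounds on the rate of convergence of the empirical covariance matrix.
\newblock {\em Comptes Rendus Math\'ematique}, 349(3--4):195--200, 2011.

\bibitem{bbh12}
B.~Barak, F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou.
\newblock Hypercontractivity, sum-of-squares proofs, and their applications.
\newblock {\em STOC}, 2012.

\bibitem{bcw11}
A.~Belloni, V.~Chernozhukov, and L.~Wang.
\newblock Square-root lasso: pivotal recovery of sparse signals via conic programming.
\newblock {\em Biometrika}, 98(4):791--806, 2011.

\bibitem{cll26}
Z.~Cai, L.~Lai, and T.~Li.
\newblock Global convergence of the subgradient method for robust signal recovery.
\newblock {\em arXiv preprint arXiv:2601.10062}, 2026.

\bibitem{clmw11}
E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright.
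\newblock Robust principal component analysis?
\newblock {\em Journal of the ACM}, 58(3), 2011.

\bibitem{ct05}
E.~J. Cand\`es and T.~Tao.
\newblock Decoding by linear programming.
\newblock {\em IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.

\bibitem{cspw11}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky.
\newblock Rank-sparsity incoherence for matrix decomposition.
\newblock {\em SIAM Journal on Optimization}, 21(2):572--596, 2011.

\bibitem{char21}
V.~Charisopoulos, Y.~Chen, D.~Davis, M.~D{\'\i}az, L.~Ding, and D.~Drusvyatskiy.
\newblock Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence.
\newblock {\em Foundations of Computational Mathematics}, 21:1505--1593, 2021.

\bibitem{clarke}
F.~H. Clarke.
\newblock {\em Optimization and Nonsmooth Analysis}.
\newblock SIAM, 1990.

\bibitem{ds01}
K.~R. Davidson and S.~J. Szarek.
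\newblock Local operator theory, random matrices and Banach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem{ddkl20}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
\newblock Stochastic subgradient method converges on tame functions.
\newblock {\em Foundations of Computational Mathematics}, 20(1):119--154, 2020.

\bibitem{fs20}
S.~Fattahi and S.~Sojoudi.
\newblock Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis.
\newblock {\em Journal of Machine Learning Research}, 21, 2020.

\bibitem{gjz17}
R.~Ge, C.~Jin, and Y.~Zheng.
\newblock No spurious local minima in nonconvex low rank problems: a unified geometric analysis.
\newblock {\em ICML}, 2017.

\bibitem{glm26}
P.~Gong, L.~Lai, and J.~Ma.
\newblock Certifying optimality in nonconvex robust PCA.
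\newblock {\em arXiv preprint arXiv:2601.21333}, 2026.

\bibitem{gs24}
J.~Guan and A.~M.-C. So.
\newblock $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points.
\newblock {\em arXiv preprint arXiv:2410.05025}, 2024.

\bibitem{hkz11}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock Robust matrix decomposition with sparse corruptions.
\newblock {\em IEEE Transactions on Information Theory}, 57(11):7221--7234, 2011.

\bibitem{jl22}
C.~Josz and L.~Lai.
\newblock Nonsmooth rank-one matrix factorization landscape.
\newblock {\em Optimization Letters}, 16(6):1611--1631, 2022.

\bibitem{jl24}
C.~Josz and L.~Lai.
\newblock Nonsmooth rank-one symmetric matrix factorization landscape.
\newblock {\em arXiv preprint arXiv:2410.17487}, 2024.

\bibitem{josz18}
C.~Josz, Y.~Ouyang, R.~Y. Zhang, J.~Lavaei, and S.~Sojoudi.
\newblock A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization.
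\newblock {\em NeurIPS}, 2018.

\bibitem{mw21}
C.~Mao and A.~S. Wein.
\newblock Optimal spectral recovery of a planted vector in a subspace.
\newblock {\em arXiv preprint arXiv:2105.15081}, 2021.

\bibitem{net14}
P.~Netrapalli, U.~N. Niranjan, S.~Sanghavi, A.~Anandkumar, and P.~Jain.
\newblock Non-convex robust PCA.
\newblock {\em NeurIPS}, 2014.

\end{thebibliography}

\end{document}
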